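# Exact Algorithms and Lower Bounds for a Loading Problem with Bounded Width

Claude

*Autonomous unpublished manuscript*

We study the problem of partitioning $n$ points in the plane into a minimum number of chains of at most $B$ points each. For points with $K$ distinct $x$-coordinates, Moonen and Spieksma (2006) gave an algorithm with running time $(2^K)^{B2^K}n^K$. We reduce this to $O(n\log n)+(KB)^{O(K^3\log B)}$, and to $O(n\log n)+2^{O(K)}$ for fixed $B$. The first bound extends to every partial order that is given as a union of $K$ chains. For fixed width, the problem can therefore be solved in time $n^{O(\log n)}$, even when $B$ is part of the input. Assuming the Exponential Time Hypothesis, the order of this exponent is optimal, already for planar point sets of width at most four. We also show that, when $B$ is part of the input, the problem is W[1]-hard with respect to the number of distinct $x$-coordinates.

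*Key words*: partially ordered sets; analysis of algorithms; parameterized complexity

## 1. Introduction

Let $S$ be a set of $n$ distinct points in the plane, called *items*. For different items $i$ and $j$, write $i\prec j$, and say that $i$ is *below* $j$, if

$$x_i\le x_j\quad\text{and}\quad y_i\le y_j.$$

A *chain* is a set of pairwise comparable items. Given an integer $B$ with $2\le B\le n$, a *pallet* is a chain of at most $B$ items. The *loading problem* asks for a partition of $S$ into a minimum number of pallets. Equivalently, a permutation graph is to be partitioned into a minimum number of cliques of size at most $B$.

Following Moonen and Spieksma (2006), we write $P(K)$ for the loading problem with at most $K$ distinct $x$-coordinates. We also consider a more general problem $P^*(K)$. Here $(S,\prec)$ is an arbitrary partial order, given with a partition into $K$ sorted chains $C_1,\dots,C_K$, which we call *columns*. Comparing two items takes constant time. An instance of $P(K)$ becomes an instance of $P^*(K)$ after sorting, with one column for each $x$-coordinate, in increasing order.

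The *width* of a partial order is the size of its largest antichain. An order of width $K$ can be partitioned into $K$ chains (Dilworth 1950), and bipartite matching finds such a partition in polynomial time. Thus $P^*(K)$ covers all orders of width at most $K$.

### 1.1. Motivation

Moonen and Spieksma met the loading problem at a manufacturer of storage systems, where boxes are stacked so that none overhangs the box beneath it. Their instances had few different box lengths. Their main result is an algorithm for $P(K)$ with running time bounded by

$$(2^K)^{B2^K}n^K. \tag{1}$$

This bound is doubly exponential in $K$ and exponential in $B$, and its degree in $n$ grows with $K$. We show that all three features can be removed at once, and that the algorithm needs only a partition into $K$ chains.

### 1.2. Related Work

For general partial orders the problem is NP-hard for each fixed $B\ge3$ (Lonc 1992; see also Shum and Trotter 1996). Jansen (2003) proves NP-hardness for permutation graphs for each fixed $B\ge 6$. When $B$ is part of the input, the problem is NP-hard even on cographs (Bodlaender and Jansen 1995).

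The graphs arising from $P(K)$ have clique width at most $K+1$ (Moonen and Spieksma 2006). Clique width alone, however, is not expected to give an exponent independent of $K$. For fixed $B\ge3$, Bojikian and Kratsch (2026) decide in time $n^{O(c^{B-1})}$ whether a graph given by a clique-width expression with $c$ labels can be partitioned into cliques of size $B$. They also show that time $n^{o(c^{B-1})}$ contradicts the Exponential Time Hypothesis (ETH), which states that 3-SAT requires exponential time in the number of variables.

The results of Gomes et al. (2019) on equitable coloring of interval graphs imply that the problem for partial orders is W[1]-hard with respect to the width. They do not address constant width or the number of distinct $x$-coordinates. We know of no earlier algorithm for $P(K)$ with running time $f(K,B)\,n^{O(1)}$, and of no earlier classification for constant width with $B$ in the input.

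We use several known ideas. The distinction between pure and mixed pallets is due to Moonen and Spieksma. The procedure in Section 2.1 is a variant of deferred acceptance (Gale and Shapley 1962). The layout in Section 4.2 adapts the width-two orders on which First-Fit uses many chains (Kierstead 1986). Relatedly, Cáceres et al. (2025) show that repeatedly removing a longest chain can take logarithmically many steps at width two. Testing equality through sums and sums of squares goes back to Behrend (1946), and Jansen et al. (2013) use a related encoding for bin packing.

### 1.3. Outline

We obtain three results:

- If an instance of $P^*(K)$ can be partitioned into pallets of exactly $B$ items, then this can be done with all but $O(K^3\log B)$ of the pallets lying within single columns (Theorem 1).
- Problem $P^*(K)$ can be solved in time $O(n)+(KB)^{O(K^3\log B)}$, and further bounds hold for $P(K)$ (Theorem 2).
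- With $B$ in the input, the loading problem of width at most four has no $n^{o(\log n)}$ algorithm unless ETH fails, and $P(K)$ is W[1]-hard with respect to $K$ (Theorem 3).

These are proved in Sections 2, 3, and 4, respectively. Section 5 lists open questions. Throughout, $\log$ has base 2.

## 2. Solutions with Few Mixed Pallets

In this section we consider an instance of $P^*(K)$ and put $\lambda=\lceil\log B\rceil$.

**Definition 1.** A pallet is *full* if it has exactly $B$ items. A full pallet is *pure* if it lies in one column, and *mixed* otherwise. A *perfect partition* is a partition into full pallets.

Section 3 reduces the optimization problem to finding perfect partitions. Here we show that any sufficiently large family of mixed pallets can be repacked so that a pure pallet appears. The main step is to repack the upper halves of the pallets while using only a few of the lower halves.

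### 2.1. Hosts and Suppliers

Let $\mathcal F$ be a family of disjoint full pallets.

**Definition 2.** The highest $\lfloor B/2\rfloor$ items of a pallet $A\in\mathcal F$ are its *upper items*, and the others are its *lower items*. The *depth* of $z\in A$ is $|\{y\in A:y\succeq z\}|$. An upper item has *scale* $s$ if its depth lies in $[2^s,2^{s+1})$. A *class* consists of all upper items with a given column and a given scale.

Each class is a chain, and there are at most $K\lambda$ classes. Depths, scales, and the terms upper and lower always refer to the original family $\mathcal F$.

The following procedure maintains an initial segment $Q_A$ of each $A\in\mathcal F$, called its *prefix*. Each pallet has exactly one of three labels:

- *idle*, in which case $Q_A$ consists of the lower items of $A$;
- *host* of a class $Y$, in which case the highest item of $Q_A$ belongs to $Y$;
- *frozen*, in which case $Q_A=A$.

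An upper item is *open* if it lies in no prefix. A class is *live* if it contains an open item, and *dead* otherwise.

**Procedure HOST.** Start with all pallets idle. Apply the following rules, in any order, until none applies.

*Rule* 1. If a live class $Y$ has fewer than $6K$ hosts, take the lowest open item $z$ of $Y$, say $z\in A$. Extend $Q_A$ up to $z$ and make $A$ a host of $Y$, replacing its previous label.

*Rule* 2. If $\mathcal Y$ is a nonempty set of live classes of the same scale, and fewer than $42K|\mathcal Y|$ pallets contain an open item of a class in $\mathcal Y$, freeze all these pallets.

*Rule* 3. If a dead class has a host, freeze that host.

**Lemma 1.** *Procedure HOST terminates, and then the following statements hold.*

*(a) Each live class has exactly $6K$ hosts, and dead classes have none. The prefix of a host of $Y$ lies below every open item of $Y$.*

*(b) Each live class $Y$ can be assigned $42K$ pallets, its* suppliers*, each containing an open item of $Y$, so that no pallet supplies two classes of the same scale.*

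*(c) At most $48K^2\lambda$ pallets are not idle.*

**Proof.** Prefixes only grow, and frozen pallets stay frozen. Rules 1 and 2 decrease the number of open items, and Rule 3 increases the number of frozen pallets. Hence the procedure terminates.

No class ever has more than $6K$ hosts. When a pallet becomes a host of $Y$, its prefix lies below all remaining open items of $Y$. This stays true because no item becomes open again. Statement (a) follows, since Rules 1 and 3 no longer apply.

For (b), fix a scale and take $42K$ copies of each live class of that scale. Join each copy to the pallets that contain an open item of the class. Since Rule 2 does not apply, Hall's condition holds, and the copies can be matched to distinct pallets.

For (c), an application of Rule 2 kills every class in $\mathcal Y$, and a class dies only once. So Rule 2 freezes at most $42K\cdot K\lambda$ pallets in total. A dead class never gains a host, so Rule 3 freezes at most $6K$ pallets per dead class. Each live class ends with $6K$ hosts. Altogether, at most $(42K+6K)K\lambda$ pallets are not idle. □

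### 2.2. Covering the Upper Items

**Lemma 2.** *Let $\mathcal F$ be a family of disjoint full pallets. There are disjoint full pallets, made of items of $\mathcal F$, that cover all upper items and use lower items from at most $48K^2\lambda$ members of $\mathcal F$.*

**Proof.** Run HOST and keep the frozen pallets. We build the other pallets from open items and prefixes of hosts. The lower items of idle pallets then remain unused, which suffices by Lemma 1(c).

A *carrier* for a live class $Y$ is a chain of at least $B$ items, at most $\lfloor B/2\rfloor$ of them upper, that lies below every open item of $Y$. We first turn the $6K$ prefixes of the hosts of $Y$ into two carriers and $6K-2$ full pallets, without discarding any upper item.

If $Y$ has scale 0, these prefixes are full pallets already, and any two of them serve as carriers. Suppose that $Y$ has scale $s\ge1$, and put $d=2^s$. Each prefix has more than $B-2d$ items. Its $d$ lowest items are lower items, because $d\le\lfloor B/2\rfloor$.

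*Forming the carriers.* Divide the prefixes into two groups of $3K$. In one group, consider the $d$ lowest items of each prefix. Among these $3Kd$ items, there is a set $X$ of at least $3d$ items in one column. Let $z$ be the highest item of $X$, and let $Q$ be the prefix containing it. Replace $Q$ by

$$X\cup\{y\in Q:y\succ z\}.$$

This is a chain with at least $3d+|Q|-d>B$ items. It has the same upper items and the same highest item as $Q$, so it is a carrier. Remove the $d$ lowest items from every other prefix in the group. These shortened prefixes are disjoint from the carrier, and each has more than $B-3d$ items. Treat the second group in the same way.

*Completing the shortened prefixes.* From each supplier of $Y$, take the $d/2$ items of scale $s-1$. They lie above an open item of $Y$ in the same pallet. Hence they are open, and they lie above the prefixes of all hosts of $Y$.

This gives $21Kd$ items. Within each column, divide them into sets of $3d$ items, leaving fewer than $3d$ over. We obtain at least

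$$\frac{21Kd-3Kd}{3d}=6K$$

disjoint chains of $3d$ items. Complete each shortened prefix to a full pallet, using part of one of these chains for each.

These operations can be carried out for all live classes simultaneously. Different classes have different hosts. Classes of different scales take open items of different scales, and classes of the same scale have different suppliers.

*Placing the remaining open items.* For each live class $Y$, consider its open items that have not yet been used. Form pure pallets from them until at most $B-1$ remain. Divide the remainder into two sets of at most $\lfloor B/2\rfloor$ items, and put one set on top of each carrier of $Y$. Each resulting chain has at least $B$ items, of which at most $B$ are upper. Delete lower items until exactly $B$ items are left.

Every upper item now lies in one of the constructed full pallets. □

### 2.3. Bounding the Number of Mixed Pallets

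**Theorem 1.** *If an instance of $P^*(K)$ has a perfect partition, then it has one with fewer than $104K^3\lceil\log B\rceil$ mixed pallets.*

**Proof.** Take a perfect partition with the fewest mixed pallets. Put $r=52K^2\lambda$, and suppose that there are at least $2Kr$ mixed pallets.

Call the $\lceil B/2\rceil$th lowest item of a pallet its *middle*. Some column contains the middles of $2r$ mixed pallets. Among these pallets, let $\mathcal F^-$ consist of the $r$ with the lowest middles, and $\mathcal F^+$ of the other $r$.

Apply Lemma 2 to $\mathcal F^-$, and let $L$ be the set of its items left uncovered. Apply Lemma 2 to $\mathcal F^+$ with the order reversed, and let $U$ be the set of its items left uncovered. Each item of $L$ is at or below the middle of its original pallet, and each item of $U$ is at or above the middle of its original pallet. Hence every item of $L$ is below every item of $U$. Both $|L|$ and $|U|$ are multiples of $B$, and both are at least

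$$(r-48K^2\lambda)\frac B2\ \ge\ 2K^2B\ \ge\ K(K+1)B.$$

Split $L$ and $U$ by columns. Let $L^*$ and $U^*$ be the largest parts, so that each has at least $(K+1)B$ items. Now proceed as follows.

1. To each part of $L$ other than $L^*$, add fewer than $B$ items of $U^*$ so that its size becomes a multiple of $B$.
2. Do the same for each part of $U$ other than $U^*$, using items of $L^*$.
3. Do the same for what remains of $L^*$, using items of $U^*$.

These steps take fewer than $KB$ items from each of $L^*$ and $U^*$, so enough items are available. The resulting sets are chains, and we cut them into full pallets. What remains of $U^*$ is nonempty, and its size is a multiple of $B$. We cut it into pure pallets.

We have replaced $2r$ mixed pallets by $2r$ full pallets, at least one of which is pure. This contradicts the choice of the partition. □

Two other bounds are better when $B$ is very small or very large. The first is an application of a known zero-sum theorem. The second is due to Moonen and Spieksma (2006, Lemma 3), and we include a short version of their exchange argument.

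**Lemma 3.** *Suppose that a perfect partition exists.*

*(a) For $P^*(K)$, there is one with at most $B(1+K\ln B)$ mixed pallets.*

*(b) For $P(K)$, there is one with at most $2^K$ mixed pallets.*

**Proof.** (a) We use a theorem of van Emde Boas and Kruyswijk (see Alford et al. 1994, Theorem 1.1). It states that in a finite abelian group $G$ of exponent $m$, every sequence of more than $m(1+\ln(|G|/m))$ elements has a nonempty subsequence with sum zero.

Associate with each mixed pallet $A$ the vector $(|A\cap C_j|)_{j=1}^K$ in $(\mathbb Z/B\mathbb Z)^K$. If there are more than $B(1+K\ln B)$ mixed pallets, some nonempty subfamily contains a multiple of $B$ items from every column. That subfamily can be replaced by pure pallets.

(b) Choose a perfect partition that minimizes the number of pairs consisting of a pallet and a column that it meets. Suppose that two mixed pallets $A$ and $A'$ meet exactly the same columns, numbered $1,\dots,m$ from left to right.

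For $1\le h<m$, let $\alpha_h$ be the largest $y$-coordinate of $A$ in column $h$, and define $\alpha'_h$ likewise for $A'$. Put $\alpha_0=\alpha'_0=-\infty$ and $\alpha_m=\alpha'_m=+\infty$. An item of column $h$ with $y$-coordinate in $[\alpha_{h-1},\alpha_h]$ is comparable with all of $A$, and similarly for $A'$.

By symmetry, assume that $\alpha_1\le\alpha'_1$. Then the items of $A$ in column 1 are comparable with all of $A'$. Let $h\ge2$ be the least index with $\alpha'_h\le\alpha_h$. Then $\alpha_{h-1}\le\alpha'_{h-1}$, so the items of $A'$ in column $h$ are comparable with all of $A$. Exchange equally many items from these two sets until one of the sets is exhausted. Both pallets stay full, neither meets a new column, and one loses a column. This is a contradiction, so different mixed pallets meet different sets of columns. □

## 3. An Algorithm Based on Bounded Width

We call a positive integer $t$ a *valid bound* for $P^*(K)$, or for $P(K)$, if for the given $K$ and $B$ every instance that has a perfect partition has one with at most $t$ mixed pallets. Section 2 provides three valid bounds. We first use such a bound to shrink the instance, and then solve the small instance by dynamic programming.

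### 3.1. Shortening the Columns

**Lemma 4.** *Let $t$ be a valid bound. Let $X$ be a set of consecutive items of a column $C_j$, with $|X|$ a multiple of $B$. Suppose that $C_j$ has at least $2tB$ items below $X$ and at least $2tB$ items above $X$. Then $S$ has a perfect partition if and only if $S\setminus X$ has one.*

**Proof.** A perfect partition of $S\setminus X$ extends to $S$ by cutting $X$ into pure pallets.

Conversely, take a perfect partition of $S$ with at most $t$ mixed pallets. Dissolve the pure pallets in $C_j$, and call their items *spare*. At least $tB$ spare items lie below $X$, and at least $tB$ lie above it.

For each mixed pallet $A$ that meets $X$, choose $z\in A\cap X$ and put

$$A^-=\{y\in A\setminus X:y\prec z\},\qquad A^+=\{y\in A\setminus X:y\succ z\}.$$

Complete $A^-$ to a full pallet with spare items above $X$, and complete $A^+$ with spare items below $X$. Both sets are chains, by transitivity through $z$. At most $tB$ spare items are needed on each side.

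We now have disjoint full pallets in $S\setminus X$ that cover everything outside $C_j$. The remaining items of $S\setminus X$ lie in $C_j$, and their number is a multiple of $B$. They form pure pallets. □

Applying Lemma 4 to each column in turn leaves fewer than $(4t+1)B$ items per column. With the bound of Theorem 1, only $O(K^4B\log B)$ items remain.

### 3.2. An Algorithm for $P^*(K)$ and $P(K)$

**Lemma 5.** *For an instance of $P^*(K)$ with $n'$ items, one can find a perfect partition with at most $t$ mixed pallets, or decide that none exists, in time*

$$(n'B+1)^t\,B^K\,(n'+t+K)^{O(1)}.$$

*For $P(K)$, the factor $(n'B+1)^t$ can be replaced by $\binom{t+KB}{t}$.*

**Proof.** We look for at most $t$ disjoint full pallets that leave a multiple of $B$ items in every column. Scan the items in the order of a linear extension. A state records:

- the multiset of pairs (highest item, size) of the at most $t$ pallets started so far;
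- for each column, the number of skipped items modulo $B$.

The next item can be skipped. It can start a pallet if fewer than $t$ have been started. It can also be added to a started pallet that has fewer than $B$ items and whose highest item is below it. A final state is accepting if all started pallets are full and all residues are zero. Accepting runs correspond to the required families, and there are at most $(n'B+1)^tB^K$ states per step.

For $P(K)$, scan by increasing $y$-coordinate, breaking ties by increasing $x$-coordinate. An earlier item is then below the current one exactly when its $x$-coordinate is not larger. It therefore suffices to record pairs (column of the highest item, size). There are $\binom{t+KB}{t}$ multisets of at most $t$ such pairs. □

**Algorithm SHRINK** (given a valid bound $t$):

*Step* 1. Set $m=\lceil n/B\rceil$.

*Step* 2. Form $S_m$ by appending to $C_K$ a chain of $mB-n$ dummy items that lie above all of $S$. For $P(K)$, give them the largest $x$-coordinate that occurs in $S$.

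*Step* 3. Using Lemma 4, shorten each column of $S_m$ to fewer than $(4t+1)B$ items.

*Step* 4. Apply Lemma 5 to the shortened instance. If no partition is found, increase $m$ by one and return to Step 2.

*Step* 5. Restore the items removed in Step 3 as pure pallets, delete the dummy items, and output the resulting partition.

**Theorem 2.** *Algorithm SHRINK solves $P^*(K)$ in time*

$$O(n)+(KB)^{O(K^3\log B)}.$$

*It solves $P(K)$ in time*

$$O(n\log n)+\min\left\{(KB)^{O(K^3\log B)},\ \ 2^{O(KB\log B)},\ \ (KB)^{O(2^K)}\right\}. \tag{2}$$

*The implied constants are absolute.*

**Proof.** The set $S$ can be partitioned into at most $m$ pallets exactly when $S_m$ has a perfect partition. By Lemmas 4 and 5 and the validity of $t$, Step 4 decides this correctly. Hence the output is optimal.

The optimum is at most $\sum_j\lceil |C_j|/B\rceil<n/B+K$. So at most $K$ values of $m$ are tried, each with fewer than $KB$ dummy items. Each shortened instance has $n'<K(4t+1)B$ items, and it is read off from the two ends of the sorted columns. Reading the input and performing Step 5 take $O(n+KB)$ time. For $P(K)$, sorting takes $O(n\log n)$ time.

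The remaining time is that of Lemma 5. The choice $t=104K^3\lambda$ gives $(KB)^{O(K^3\log B)}$. For $P(K)$ we may also use

$$\binom{t+KB}{t}\le\min\{2^{t+KB},\ (KB+1)^t\}.$$

The bounds of Lemma 3(a) and 3(b) then give the second and third terms of the minimum in (2). □

**Remark.** For fixed $B$, the bound (2) is $O(n\log n)+2^{O(K)}$. For fixed $K$, it is polynomial even when $B$ is part of the input, which (1) is not. For arbitrary partial orders of fixed width, Theorem 2 gives time $n^{O(1)}+B^{O(\log B)}\le n^{O(\log n)}$.

## 4. Lower Bounds

In this section we show that the quasi-polynomial dependence on $B$ at fixed width is necessary under ETH. The same reduction gives W[1]-hardness of $P(K)$.

### 4.1. A Splitting Problem

**Definition 3.** An instance of *Selection* consists of nonempty relations $R_{ij}\subseteq\{1,\dots,N\}^2$ for $1\le i,j\le k$, where $R_{ii}$ contains only pairs of the form $(a,a)$. The question is whether there are $a_1,\dots,a_k$ with $(a_i,a_j)\in R_{ij}$ for all $i$ and $j$.

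**Definition 4.** An instance of *Splitting* consists of a graph on vertices $1,\dots,p$, a set $X_e$ of integers with minimum 0 and maximum $V_e$ for each edge $e$, and integer targets $\theta_i$ satisfying

$$\sum_i\theta_i=\sum_eV_e,\qquad 0\le\theta_i\le\sum_{e\ni i}V_e. \tag{3}$$

For each edge $e=\{c,d\}$ with $c>d$, we choose $v_e\in X_e$. Vertex $d$ then receives $v_e$, and vertex $c$ receives $V_e-v_e$. The question is whether every vertex $i$ can receive exactly $\theta_i$ in total.

**Lemma 6.** *In time $(kN)^{O(1)}$, an instance of Selection can be either rejected correctly or transformed into an equivalent instance of Splitting with $2k+1$ vertices, $k^2+2k$ edges, and all $V_e<(kN^2+1)^4$.*

**Proof.** Put $D=kN^2+1$. Take a digraph with vertices $o,\rho_1,\dots,\rho_k,\gamma_1,\dots,\gamma_k$ and the following arcs, each with a list of allowed flow values.

- The arc $(\rho_i,\gamma_j)$ allows $a+a^2D+bD^2+b^2D^3$ for each $(a,b)\in R_{ij}$.
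- The arc $(o,\rho_i)$ allows every integer in $[0,D^4)$ whose base-$D$ digits in positions 0 and 1 are $ka$ and $ka^2$, for some $a\in\{1,\dots,N\}$.
- The arc $(\gamma_j,o)$ allows every integer in $[0,D^4)$ whose digits in positions 2 and 3 are $kb$ and $kb^2$, for some $b\in\{1,\dots,N\}$.

No carries occur when $k$ values of the first kind are added. A solution of Selection therefore gives a circulation with allowed values, by using $(a_i,a_j)$ on $(\rho_i,\gamma_j)$.

Conversely, take such a circulation, and let $(a_{ij},b_{ij})$ be the pair used on $(\rho_i,\gamma_j)$. Conservation at $\rho_i$ gives an $a_i$ with $\sum_ja_{ij}=ka_i$ and $\sum_ja_{ij}^2=ka_i^2$. Hence $\sum_j(a_{ij}-a_i)^2=0$, so $a_{ij}=a_i$ for all $j$. Likewise, there is a $b_j$ with $b_{ij}=b_j$ for all $i$. The relation $R_{ii}$ forces $a_i=b_i$, so the $a_i$ solve Selection.

Now number the vertices. Reverse arcs where necessary, negating their lists, so that every arc goes from its larger to its smaller end. Let $\mu_e$ be the minimum of the list of $e$, and obtain $X_e$ by subtracting $\mu_e$ from this list. With flow values $\mu_e+v_e$, conservation at $i$ says precisely that $i$ receives

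$$\theta_i=\sum_{e\text{ leaving }i}(\mu_e+V_e)-\sum_{e\text{ entering }i}\mu_e.$$

The equality in (3) holds. If one of the inequalities fails, there is no solution and we reject. □

### 4.2. The Point Set

Take an instance of Splitting with $p$ vertices and $g$ edges. Below, the ends of an edge $e$ are always written $c>d$. Define

$$T=p+g,\qquad \varepsilon=\frac1{5p},\qquad \Gamma=\sum_eV_e\,(2^{p-c}+2^{p-d}),$$

$$W_i=2^{p-i}(\Gamma+1)\quad(0\le i\le p),\qquad B=(2T+1)W_0+\Gamma.$$

Put $\tau_i=2^{p-i}\theta_i$ for $i\ge1$, and $\tau_0=\Gamma-\sum_{i\ge1}\tau_i$. By (3), every $\tau_i$ lies between 0 and $\Gamma$.

For convenience, we let items coincide and regard coinciding items as comparable. To make them distinct afterwards, sort them by $y$-coordinate and then by $x$-coordinate, breaking remaining ties arbitrarily, and replace each $y$-coordinate by its rank. This changes neither the comparability of any pair nor any $x$-coordinate.

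*Lanes.* There are lanes $0,\dots,p$. A *block* of lane $i$ consists of $W_i$ items at one point. Lane 0 has the blocks

$$G_r=(r+\tfrac12,\ r-\tfrac14)\quad(1\le r\le T),\qquad H_r=(r+\tfrac12,\ r+\tfrac14)\quad(0\le r\le T).$$

Lane $i\ge1$ has the blocks

$$E_{r,i}=(r-i\varepsilon,\ r-i\varepsilon),\qquad F_{r,i}=(r+1-i\varepsilon,\ r-i\varepsilon)\qquad(i\le r\le T).$$

Each lane $i\ge0$ also has a *reservoir* at $(0,i-\frac12)$, with just enough items to bring the size of the lane to $B-\tau_i$. This number is nonnegative by the choice of $B$. Every lane is a chain. Fix an item $z_0\in H_0$, and an item $z_i\in E_{i,i}$ for each $i\ge1$.

**Property 1.** Let $i<j$. The item $z_i$ is incomparable with the reservoir of lane $j$. Moreover, each block of lane $j$ can be assigned an incomparable block of lane $i$, with different blocks assigned to different blocks.

Indeed, the reservoir has smaller $x$-coordinate and larger $y$-coordinate than $z_i$. For $i=0$, assign $G_r$ to $E_{r,j}$ and $H_r$ to $F_{r,j}$. For $i\ge1$, assign $F_{r-1,i}$ to $E_{r,j}$ and $E_{r,i}$ to $F_{r,j}$. These blocks exist because $r\ge j>i$.

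*Gadgets.* Give each edge $e=\{c,d\}$ its own index $r\in\{p,\dots,T-1\}$. Put $\eta=1/(2|X_e|)$ and $h(a)=|\{v\in X_e:v<a\}|$. For $a=1,\dots,V_e$, create two *units*:

- left unit $a$, with *owner* $c$, consists of $2^{p-c}$ items at $(r+1-c\varepsilon,\ r+\frac14+h(a)\eta)$;
- right unit $a$, with *owner* $d$, consists of $2^{p-d}$ items at $(r+1-d\varepsilon,\ r+\frac14+(h(a)-\frac12)\eta)$.

These $y$-coordinates lie strictly between $r+\frac14$ and $r+\frac34$, which gives the next property.

**Property 2.** An item of this gadget with owner $i$ lies between $H_r$ and $G_{r+1}$, and also between $F_{r,i}$ and $E_{r+1,i}$. It is incomparable with $F_{r,l}$ for $1\le l<i$.

For $v\in X_e$, let $Z_e(v)$ consist of the left units $1,\dots,v$ and the right units $v+1,\dots,V_e$.

**Property 3.** Each set $Z_e(v)$ is a chain, and every chain in the gadget of $e$ is contained in one of these sets.

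To see this, note that left unit $a$ and right unit $b$ are comparable exactly when $h(a)<h(b)$, that is, when $a\le v<b$ for some $v\in X_e$. For a chain that meets both sides, apply this to its largest left index and smallest right index. A chain confined to one side lies in $Z_e(0)$ or $Z_e(V_e)$.

The gadgets contain $\Gamma$ items, so $n=(p+1)B$. There are $O(pT)$ distinct $x$-coordinates. The width is at most four, since the items split into the following chains:

1. all blocks $E_{r,i}$;
2. all blocks $F_{r,i}$;
3. the blocks of lane 0, together with all left units;
4. all reservoirs, together with all right units.

### 4.3. Correctness and Consequences

**Lemma 7.** *The point set can be partitioned into $p+1$ pallets if and only if the instance of Splitting has a solution.*

**Proof.** Suppose that $(v_e)$ is a solution. Add every set $Z_e(v_e)$ to lane 0, and add each remaining unit to the lane of its owner. By Properties 2 and 3, this gives $p+1$ chains. Lane $i\ge1$ receives $\theta_i$ units, that is, $\tau_i$ items, and so reaches size $B$. Since $n=(p+1)B$, lane 0 also reaches size $B$.

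Conversely, take a partition into $p+1$ pallets. All of them are full. Let $A_i$ be the pallet containing $z_i$.

**Claim 1.** *The pallets $A_0,\dots,A_p$ are distinct. Pallet $A_i$ meets every block of lane $i$ and contains no item of a lane $j>i$.*

*Proof.* We use induction on $i$. The pallets $A_0,\dots,A_{i-1}$ contain only gadget items and items of lanes $0,\dots,i-1$. Hence $A_i$ differs from them, and the number of such items outside them is

$$\sum_{l<i}(B-\tau_l)+\Gamma-iB\ \le\ \Gamma.$$

Suppose that $A_i$ is disjoint from exactly $s$ blocks of lane $i$. By Property 1, for each $j>i$ it avoids the reservoir of lane $j$ and meets at most $s$ blocks of lane $j$. Since $\sum_{j>i}W_j=W_i-(\Gamma+1)$, we obtain

$$B=|A_i|\le\Gamma+(B-\tau_i)-sW_i+s\sum_{j>i}W_j\le B+\Gamma-s(\Gamma+1).$$

Thus $s=0$, which proves the claim. □

Put $\pi_0=0$ and $\pi_i=2^i$ for $i\ge1$, and charge $\pi_i$ for each item of $A_i$. The total charge is $B\sum_i\pi_i$. We now bound this charge from below.

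By Claim 1, an item of lane $i$ is charged at least $\pi_i$, with equality only if it lies in $A_i$. By Claim 1 and Property 2, a gadget item with owner $i$ that is not in $A_0$ is also charged at least $\pi_i$, with equality only if it lies in $A_i$.

Give each gadget item with owner $i$ the weight $\pi_i$, so that every unit has weight $2^p$. The gadget of $e$ has weight $2\cdot2^pV_e$. By Property 3, the part of it in $A_0$ has weight at most $2^pV_e$, with equality only if this part is one of the sets $Z_e(v)$. The gadget is therefore charged at least $2^pV_e$. By (3), the total charge is at least

$$\sum_i\pi_i(B-\tau_i)+2^p\sum_eV_e
=B\sum_i\pi_i-2^p\sum_{i\ge1}\theta_i+2^p\sum_eV_e
=B\sum_i\pi_i.$$

So equality holds throughout. Lane $i$ lies entirely in $A_i$. From the gadget of $e$, the pallet $A_0$ takes exactly $Z_e(v_e)$ for some $v_e\in X_e$. The other $V_e-v_e$ left units lie in $A_c$, and the other $v_e$ right units lie in $A_d$. For $i\ge1$, the equality $|A_i|=B$ says that $A_i$ contains exactly $\theta_i$ units. Hence $(v_e)$ solves Splitting. □

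**Theorem 3.** *Let $B$ be part of the input.*

*(a) Unless ETH fails, the loading problem cannot be solved in time $n^{o(\log n)}$, even when the point set is given with a partition into four chains. In particular, it cannot then be solved in time $B^{o(\log B)}n^{O(1)}$.*

*(b) Problem $P(K)$ is W[1]-hard with respect to $K$.*

**Proof.** Lemmas 6 and 7 transform Selection into a loading problem with

$$n\le2^{O(k)}N^{O(1)},\qquad K=O(k^3),$$

together with a partition into four chains. The transformation takes time $2^{O(k)}N^{O(1)}$. In both cases below, an empty relation means that the answer is no.

(a) Under ETH, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001). Put $k=\lceil\sqrt\nu\,\rceil$, add isolated vertices if necessary, and divide the vertices into $k$ groups of size $k$. Number the $N=3^k$ color assignments of each group. Let $R_{ii}$ contain $(a,a)$ when assignment $a$ is proper on group $i$. For $i\ne j$, let $R_{ij}$ contain the pairs of assignments that leave no monochromatic edge between groups $i$ and $j$.

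This instance of Selection is equivalent to 3-colorability, and $n\le 2^{O(k)}$. An $n^{o(\log n)}$ algorithm would therefore decide 3-colorability in time $2^{o(k^2)}=2^{o(\nu)}$. The second statement follows from $B\le n$.

(b) Finding a clique of size $k$ is W[1]-hard with respect to $k$ (Downey and Fellows 1995). For a graph on $\{1,\dots,N\}$, let $R_{ii}$ be equality, and let $R_{ij}$ be adjacency for $i\neq j$. The transformation is then a parameterized reduction to $P(K)$. □

**Remark.** The factor $\log B$ in Theorem 1 is necessary without any complexity assumption. Apply the construction to a graph with $p$ vertices and no edges, so that $B=(2p+1)2^p$. By the proof of Lemma 7, the lanes form the only perfect partition. Any two lanes contain incomparable items, so each of the four chains contains at most one lane. With these chains as columns, at least $p-3=\Omega(\log B)$ pallets are mixed.

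## 5. Conclusion

We have shown that partitioning a partial order into chains of size at most $B$ is fixed-parameter tractable in $B$ and the width together. For $P(K)$, the new running time is near-linear in $n$, with an additive term that is exponential in a polynomial of $K$ and $\log B$. For each fixed bound of at least four on the width, time $n^{O(\log n)}$ suffices, and time $n^{o(\log n)}$ is impossible under ETH. Under ETH, this case is thus neither polynomially solvable nor NP-hard.

Several questions remain. We do not know the right power of $K$ in Theorem 1, or whether widths two and three admit polynomial algorithms. The best exponent of $n$ for $P(K)$, as a function of $K$ alone, is also undetermined. Finally, our results concern worst-case running times. The constants in Theorem 1 are large, and we have not tested SHRINK computationally.
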